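# A Polynomial Rate of Convergence for the Inference of Context Free Languages with Finite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomised algorithm that learns, from positive data and a membership oracle, every context free language with the finite kernel property of Clark, Eyraud and Habrard. Like their algorithm, it has polynomial update time and identifies the target in the limit. In addition, its error decreases at a polynomial rate. Suppose that the examples seen so far have total length $n$ and contain the kernel strings as substrings. Then, whatever their order and whatever else they contain, with probability at least $1-2^{-n}$ the hypothesis has relative error at most $1/n$ at every length up to $n$. The finite context property is not needed, and the result extends to grammars whose non-terminals are described by any fixed number of strings or contexts. Using regular targets over growing alphabets, we also show that the earlier algorithm can need exponentially many examples to reach such accuracy, and that no polynomial time learner can be exact under the same conditions.

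## 1 Introduction

A learner may be quick to process each example and yet very slow to learn. Clark, Eyraud and Habrard [1,2] proved that the context free languages with both the finite context property and the finite kernel property are identifiable in the limit from positive data and membership queries, with polynomial update time. They also pointed out the weakness of this criterion, which can be met simply by postponing work [3], and they left its strengthening open. Later work has enlarged the class considerably [4–8] under the same criterion. These theorems do not say how good the hypothesis is once the kernel has appeared in the data. Irrelevant substrings give rise to incorrect productions, and the learner waits for further examples to refute them.

In this paper we show that, for approximate learning, no waiting is necessary. In Section 3 we describe classes $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$, of which the first contains every language with the finite kernel property. In Section 4 we show how a learner can remove harmful productions by itself, by sampling from its own grammar with the algorithm of Meel and de Colnet [9]. Section 5 contains our main result: for each fixed $k$, there is a polynomial update time learner that identifies $\mathcal L_k$ in the limit and, as soon as the data contain the strings or contexts describing the non-terminals, has with high probability inverse polynomial relative error up to polynomial lengths. For the class of [1], this takes one sentence per kernel string. Section 6 shows that neither the error nor the bound on the lengths can be removed, and that the improvement over [1] is exponential.

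## 2 Basic Definitions

Let $\Sigma$ be a finite alphabet, known to the learner, and let $\lambda$ be the empty string. The target is a nonempty language $L\subseteq\Sigma^+$, whose elements we call *sentences*. We write $L_m=L\cap\Sigma^m$. A *sample* is a nonempty finite set $D\subseteq L$, and its size is $\|D\|=\sum_{w\in D}|w|$.

A *context* is a pair of strings $f=(l,r)$, and $f\odot u=lur$. This notation extends to sets. We say that $f$ *accepts* $u$ if $f\odot u\in L$, and *rejects* it otherwise. For a set of strings $D$ put
$$Sub(D)=\{u\in\Sigma^+\mid \exists f:\ f\odot u\in D\},\qquad Con(D)=\{f\mid \exists u\in\Sigma^+:\ f\odot u\in D\}.$$
For a sample, each of these has at most $\|D\|^2$ elements. We write $K^\triangleright$ for the set of contexts that accept every string of $K$, and $F^\triangleleft$ for the set of nonempty strings accepted by every context of $F$. Finally, $C_L(u)=\{u\}^\triangleright$.

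A context free grammar (CFG) is in Chomsky normal form (CNF) if its productions have the forms $N\to MM'$ and $N\to a$. We write $L(N)$ for the set of terminal strings derived from $N$, $L(G)$ for the language of $G$, and $L_m(G)=L(G)\cap\Sigma^m$. The next two definitions are from [1].

**Definition 1.** *$L$ has the finite kernel property (FKP) if it has a CNF grammar in which each non-terminal $N$ has a finite set $K(N)\subseteq L(N)$, containing the letters in $L(N)$, such that every $w\in L(N)$ satisfies $C_L(x)\subseteq C_L(w)$ for some $x\in K(N)$. The elements of the sets $K(N)$ are the kernel strings.*

**Definition 2.** *A set of contexts $F$ is fiducial on $u$ if every string $v$ accepted by all of $F\cap C_L(u)$ satisfies $C_L(u)\subseteq C_L(v)$. $L$ has the finite context property (FCP) if every string has a finite fiducial set.*

In many languages almost no string is a sentence, so errors should not be compared with $|\Sigma^m|$. We compare them with the number of sentences, in the manner of [10].

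**Definition 3.** *A hypothesis $H$ is $(n,\varepsilon)$-accurate if, for all $1\le m\le n$,*
$$|L_m(H)\setminus L_m|+|L_m\setminus L_m(H)|\le\varepsilon\,|L_m|.$$

In particular, $H$ is exactly right at each of these lengths at which there are fewer than $1/\varepsilon$ sentences.

## 3 Grammars of Strings and Contexts

Our non-terminals are small pieces of the data. This representation is due to Clark [11] and Yoshinaka [4,5], and the definition of a class through its valid productions follows [12].

**Definition 4.** *A string category is a nonempty finite set $A\subseteq\Sigma^+$, and has $Str(A)=A$ and $Ctx(A)=A^\triangleright$. A context category is a nonempty finite set $A$ of contexts, and has $Str(A)=A^\triangleleft$ and $Ctx(A)=A$. The start category is $I=\{(\lambda,\lambda)\}$.*

Membership in $Str(A)$ or in $Ctx(A)$ can be decided with at most $|A|$ queries.

**Definition 5.** *A production $A\to BB'$ over categories is valid if $Ctx(A)\odot Str(B)Str(B')\subseteq L$. A production $A\to a$ is valid if $Ctx(A)\odot a\subseteq L$.*

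From now on $k\ge1$ is fixed.

**Definition 6.** *For a sample $D$, let $V(D)$ be the set of categories with at most $k$ elements that are included in $Sub(D)$ or in $Con(D)$. The grammar $G_0(D)$ has non-terminals $V(D)$, start symbol $I$, and all possible CNF productions. The grammar $G_*(D)$ keeps only the valid ones. We call $D$ sufficient (or $k$-sufficient) if $L\subseteq L(G_*(D))$. The class $\mathcal L_k$ consists of the languages that have a $k$-sufficient sample.*

We write $p(D)$ for the number of productions of $G_0(D)$. Since $|V(D)|\le2\|D\|^{2k}$,
$$p(D)\le 8\|D\|^{6k}+2|\Sigma|\,\|D\|^{2k}.$$
Validity does not depend on $D$. Both grammars therefore grow with $D$, and any sample that includes a sufficient one is sufficient.

**Lemma 1.** *For every sample, $D\subseteq L(G_*(D))$.*

*Proof.* The productions $\{a\}\to a$ and $\{uv\}\to\{u\}\{v\}$ are always valid. So are $I\to a$ for $a\in D$ and $I\to\{u\}\{v\}$ for $uv\in D$. □

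### 3.1 Kernels and Sufficient Samples

**Lemma 2.** *If $L$ has the FKP and $Sub(D)$ contains the kernel strings, then $D$ is $1$-sufficient.*

*Proof.* We show by induction on derivations that for every $w\in L(N)$ there is an $x\in K(N)$ such that $\{x\}$ derives $w$ in $G_*(D)$. If $w$ is a letter, take $x=w$. Otherwise the derivation begins with some $N\to MM'$, and $w=uu'$ with $u\in L(M)$ and $u'\in L(M')$. Let $y\in K(M)$ and $y'\in K(M')$ be given by the inductive hypothesis. As $yy'\in L(N)$, some $x\in K(N)$ has $C_L(x)\subseteq C_L(yy')$. This says that $\{x\}\to\{y\}\{y'\}$ is valid, which completes the induction.

When $N$ is the start symbol, $yy'\in L$, so $I\to\{y\}\{y'\}$ is valid too. A sentence of length one is generated by a valid production $I\to a$. □

After useless non-terminals are discarded, every kernel string occurs in a sentence. So every language with the FKP belongs to $\mathcal L_1$, and one sentence per kernel string makes a sufficient sample.

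*Example.* Let $L=\{a^ib\mid i>0\}\cup\{a^ic^j\mid j>i>0\}$. Any finite set of contexts of $b$ accepts $c^j$ for large $j$, while $(a^j,\lambda)$ accepts $b$ and rejects $c^j$. So $L$ lacks the FCP and is outside the class of [1]. It is generated by
$$S\to aP\mid ab\mid Qc\mid Uc,\quad P\to aP\mid ab,\quad Q\to Qc\mid Uc,\quad U\to ac\mid aQ.$$
Here and later, a letter in a binary production stands for a non-terminal that generates only that letter. The sets $K(P)=\{ab\}$, $K(Q)=\{acc\}$, $K(U)=\{ac\}$ and $K(S)=\{ab,acc\}$ witness the FKP. Thus $\{ab,acc\}$ is $1$-sufficient.

The next lemma covers the primal, dual and mixed conditions of [4,5,11], for CNF grammars.

**Lemma 3.** *Suppose that each non-terminal $N$ of a CNF grammar for $L$ has either a string category $A_N\in V(D)$ with $A_N^\triangleright=L(N)^\triangleright$, or a context category $A_N\in V(D)$ with $A_N^\triangleleft=L(N)^{\triangleright\triangleleft}$. Then $D$ is $k$-sufficient.*

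*Proof.* In both cases $Ctx(A_N)\subseteq L(N)^\triangleright$ and $Str(A_N)\subseteq L(N)^{\triangleright\triangleleft}$. Let $N\to MM'$ be a production and let $(l,r)\in L(N)^\triangleright$. For each $v\in L(M')$ we have $(l,vr)\in L(M)^\triangleright$, so this context accepts every $u\in Str(A_M)$. Hence $(lu,r)\in L(M')^\triangleright$, and it accepts all of $Str(A_{M'})$. Thus $A_N\to A_MA_{M'}$ is valid. Also $A_N\to a$ is valid whenever $N\to a$ is a production. If $N$ is the start symbol then $(\lambda,\lambda)\in L(N)^\triangleright$, so the same holds with $I$ on the left hand side. Every derivation can now be copied in $G_*(D)$. □

## 4 Inference

The learner can write down $G_0(D)$, but validity is an infinite condition, so it cannot simply write down $G_*(D)$. We describe two ways of proving that a production is invalid. The first uses the data, and the second uses any wrongly generated string.

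### 4.1 Invalid Productions

A sample $D'$ *refutes* a production if the failure of the inclusion in Definition 5 is witnessed by a context from $Con(D')$ and, in the binary case, two strings from $Sub(D')$. This is the usual test of distributional learning. It takes polynomial time with the oracle.

**Lemma 4.** *For each invalid production of $G_0(D)$ there is a set of at most three sentences such that every sample including this set refutes it.*

*Proof.* Categories are nonempty, so every $A\in V(D)$ has $Ctx(A)\subseteq Con(L)$ and $Str(A)\subseteq Sub(L)$. Take a witness of invalidity, and one sentence for each of its components. □

The second method is a form of Shapiro's contradiction backtracing [13], which has been used for grammars in [14,15].

**Lemma 5.** *Given a derivation tree in $G_0(D)$ of a string $w\notin L$, we can use the oracle to find an invalid production of that tree, in time polynomial in $|w|$ and $\|D\|$.*

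*Proof.* We walk down the tree. At a node with label $A$ and yield $x$ we hold a context $(l,r)\in Ctx(A)$ that rejects $x$. At the root it is $(\lambda,\lambda)$. If the node uses $A\to a$, this production is invalid. Suppose that it uses $A\to BB'$, and that the children have yields $u$ and $u'$.

1. If $B$ is a context category and one of its contexts rejects $u$, move to the left child with that context. Failing this, try the same with $B'$, $u'$ and the right child.
2. If neither move is possible, let $U=B$ if $B$ is a string category and $U=\{u\}$ otherwise. Define $U'$ likewise. Then $U\subseteq Str(B)$ and $U'\subseteq Str(B')$. If $lUU'r\not\subseteq L$, the production is invalid and we stop.
3. Otherwise, suppose that $luv'r\notin L$ for some $v'\in U'$. Then $u\notin U$, so $B$ is a string category and $U=B$. The context $(l,v'r)$ accepts all of $B$ and rejects $u$. Move to the left child with it.
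4. In the remaining case $(lu,r)$ accepts all of $U'$ and rejects $u'$. Then $u'\notin U'$, so $B'$ is a string category and $U'=B'$. Move to the right child with $(lu,r)$.

The walk visits at most $|w|$ nodes and makes at most $k^2+3k$ queries at each. A move lengthens $lxr$ by at most $\|D\|$, so all queries have polynomial length. □

**Corollary 1.** *$L(G_*(D))\subseteq L$, with equality when $D$ is sufficient.*

### 4.2 Sampling from the Hypothesis

It remains to find wrongly generated strings. Random derivations are not adequate for this, since our grammars are highly ambiguous and a few strings may own nearly all the derivations. We need to sample the strings themselves. The following is Corollary 1 of [9] with its error parameters fixed, and it is the one substantial result that we import.

**Lemma 6 (Meel and de Colnet).** *There is a randomised algorithm $\mathrm{Sample}(G,m)$ which, for any CFG $G$, runs in time polynomial in $m$ and the size of $G$, and either fails or returns an element of $L_m(G)$. Each element is returned with probability at least $1/(2|L_m(G)|)$.*

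Let $G$ consist of $p$ of the productions of $G_0(D)$, and let $0<\varepsilon\le1$ and $0<\delta<1$. The procedure $\mathrm{Prune}(G,n,\varepsilon,\delta)$ works in passes. In a pass it calls $\mathrm{Sample}(G,m)$
$$\left\lceil\frac4\varepsilon\ln\frac{p+1}\delta\right\rceil$$
times for each $1\le m\le n$, and queries the strings returned. If all are sentences, it returns $G$. Otherwise it parses one that is not, deletes from $G$ the production found by Lemma 5, and starts a new pass. The value of $p$ is not updated.

**Lemma 7.** *Prune runs in time polynomial in $\|D\|$, $|\Sigma|$, $n$, $1/\varepsilon$ and $\log(1/\delta)$, and deletes only invalid productions. With probability at least $1-\delta$, its result $H$ satisfies $|L_m(H)\setminus L_m|\le\varepsilon|L_m|$ for all $1\le m\le n$.*

*Proof.* There are at most $p+1$ passes, so the first assertion follows from Lemmas 5 and 6. Suppose that a pass begins with a grammar $G$ that generates $b>\varepsilon|L_m|$ non-sentences of some length $m\le n$. Then
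$$|L_m(G)|\le b+|L_m|\le 2b/\varepsilon,$$
so each call at length $m$ returns a non-sentence with probability at least $\varepsilon/4$. The probability that this pass returns $G$ is therefore at most $\delta/(p+1)$. Now sum over the passes. □

Since valid productions are never deleted, we obtain a result for a single sample.

**Theorem 1.** *Fix $k$. If $D$ is $k$-sufficient, then $\mathrm{Prune}(G_0(D),n,\varepsilon,\delta)$ returns, within the time bound of Lemma 7, a CFG $H$ with $L\subseteq L(H)$. With probability at least $1-\delta$, $H$ is $(n,\varepsilon)$-accurate.*

*Proof.* $H$ includes $G_*(D)$, so it misses no sentence. Lemma 7 bounds its other errors. □

The same sample serves for all $n$, $\varepsilon$ and $\delta$. Greater accuracy costs time and queries, but no further examples.

## 5 Algorithm

We use the learning model of [1]. The learner receives a *presentation* $w_1,w_2,\dots$, which lists all the sentences and nothing else, in any order and possibly with repetitions. After each example it may query the oracle, and it then outputs a grammar $G_t$. It identifies $L$ in the limit if $G_t$ is eventually one fixed grammar for $L$. We write $D_t=\{w_1,\dots,w_t\}$ and $n_t=|w_1|+\dots+|w_t|$. For $L\in\mathcal L_k$, let $t_0$ be the least $t$ such that $D_t$ is sufficient. The learner does not know $t_0$.

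Applying Theorem 1 at every step would not give identification, because new categories would keep arriving. On the other hand, if we added categories only when an example failed to parse, the presentation could hide a large gap in the hypothesis for a long time. We therefore use two grammars. An auxiliary grammar $E$ is built from all the data and is used only to produce test sentences. The hypothesis is built from the first $j$ examples, and $j$ increases only when a sentence is missed. In Algorithm 1, $G-X$ denotes $G$ without the productions in $X$.

**Algorithm 1.**

*Data:* a presentation $w_1,w_2,\dots$ and a membership oracle.
*Result:* a sequence of CFGs $G_1,G_2,\dots$

Set $j\leftarrow1$ and $X\leftarrow\emptyset$. For $t=1,2,\dots$:

1. Set $n\leftarrow n_t$, $\varepsilon\leftarrow1/(2n)$ and $\delta\leftarrow2^{-n}/(t+2)$.
2. Set $E\leftarrow\mathrm{Prune}(G_0(D_t),n,1,\delta)$.
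3. For each $1\le m\le n$, call $\mathrm{Sample}(E,m)$ a total of $\lceil(4/\varepsilon)(p(D_t)+\ln(1/\delta))\rceil$ times. Let $T$ consist of $D_t$ and the returned strings that are in $L$.
4. Add to $X$ the productions of $G_0(D_j)$ that $D_t$ refutes.
5. Set $G\leftarrow\mathrm{Prune}(G_0(D_j)-X,n,\varepsilon,\delta)$, and add the deleted productions to $X$.
6. If $T\not\subseteq L(G)$ and $j<t$, set $j\leftarrow j+1$ and return to line 4. Otherwise output $G_t=G$.

**Theorem 2.** *For fixed $k$, Algorithm 1 computes $G_t$ in time polynomial in $n_t$ and $|\Sigma|$, and hence with polynomially many queries.*

*Proof.* Lines 4 to 6 are executed at most $t\le n_t$ times. The quantities $p(D_t)$, $1/\varepsilon$ and $\log(1/\delta)$ are polynomially bounded. Each line thus takes polynomial time, by Lemmas 6 and 7 and context free parsing. □

**Lemma 8.** *Let $L\in\mathcal L_k$. Throughout any run, $X$ contains only invalid productions and $j\le t_0$. Every output satisfies $D_t\subseteq L(G_t)$, and if $t\ge t_0$ then $T\subseteq L(G_t)$.*

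*Proof.* Lines 4 and 5 add only invalid productions to $X$. So the grammar tested in line 6 includes $G_*(D_j)$. If $j=t_0$ it generates every sentence, and $j$ is not increased. At the time of output, either $T\subseteq L(G_t)$ or $j=t$. In the second case Lemma 1 gives $D_t\subseteq L(G_t)$. If moreover $t\ge t_0$, then $j=t_0$ and $T\subseteq L\subseteq L(G_t)$. □

**Theorem 3.** *For every outcome of its random choices, Algorithm 1 identifies $\mathcal L_k$ in the limit. It converges to $G_*(D_{t_0})$ and changes its hypothesis fewer than $t_0+p(D_{t_0})$ times.*

*Proof.* The output is always $G_0(D_j)-X$. By Lemma 8, $j$ increases at most $t_0-1$ times and $X$ grows at most $p(D_{t_0})$ times.

Take the sentences given by Lemma 4 for all the invalid productions of $G_0(D_{t_0})$. If $t_0>1$, add one sentence that $G_*(D_{t_0-1})$ does not generate. Consider any $t\ge t_0$ such that $D_t$ contains these finitely many sentences. By line 4, $G_t$ has no invalid production, so $G_t=G_*(D_j)$. Since $G_t$ generates $D_t$, we must have $j=t_0$. By Corollary 1, this grammar generates $L$. □

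We now come to the rate of convergence.

**Theorem 4.** *Let $L\in\mathcal L_k$. For every presentation and every $t$ such that $D_t$ is $k$-sufficient, $G_t$ is $(n_t,1/n_t)$-accurate with probability at least $1-2^{-n_t}$.*

*Proof.* Condition on the state at the beginning of step $t$. This step calls Prune at most $t+1$ times, and each call violates the bound of Lemma 7 with probability at most $\delta$.

Fix a result $E$ of line 2 that satisfies the bound. Since $D_t$ is sufficient, we have $L_m\subseteq L_m(E)$ and $|L_m(E)|\le2|L_m|$ for all $m\le n$. Call a subgrammar $H$ of $G_0(D_t)$ *deficient* if it misses more than $\varepsilon|L_m|$ sentences of some length $m\le n$. For a fixed deficient $H$ and such an $m$, each call of $\mathrm{Sample}(E,m)$ returns a sentence missed by $H$ with probability at least
$$\frac{\varepsilon|L_m|}{2|L_m(E)|}\ge\frac\varepsilon4.$$
Hence $T\subseteq L(H)$ with probability at most $e^{-p(D_t)}\delta$. There are $2^{p(D_t)}$ sets of productions, so except with probability $\delta$ no deficient subgrammar generates all of $T$.

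Except with probability $(t+2)\delta=2^{-n}$, none of these failures occurs. Then $G_t$ is not deficient, since it is a subgrammar of $G_0(D_t)$ and generates $T$ by Lemma 8. As the result of line 5, it also generates at most $\varepsilon|L_m|$ non-sentences of each length $m\le n$. Its total error at length $m$ is at most $2\varepsilon|L_m|=|L_m|/n$. □

With Lemma 2 we obtain the announced strengthening of the main theorem of [1].

**Corollary 2.** *With $k=1$, Algorithm 1 has polynomial update time and identifies in the limit every language with the FKP. At every step $t$ by which all the kernel strings have occurred as substrings of examples, its hypothesis is $(n_t,1/n_t)$-accurate with probability at least $1-2^{-n_t}$.*

### 5.1 Other Descriptions of Non-terminals

Kanazawa and Yoshinaka [7,8] describe non-terminals by Boolean combinations of contexts and by extended regular expressions over contexts. For any fixed bound on their size, such descriptions are instances of the following scheme.

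A polynomial time procedure assigns to each sample $D$ a set of names $V(D)$, which grows with $D$. Each name $A$ denotes a set $[A]\subseteq\Sigma^*$, and one can decide with the oracle whether $u\in[A]$ in time polynomial in the lengths of $A$ and $u$. There is a start name $I\in V(D)$ with $[I]=L$. For a fixed $r$, the grammar $G_0(D)$ has all productions
$$A\to x_0B_1x_1\cdots B_sx_s\qquad(0\le s\le r,\ \ x_i\in Sub(D)\cup\{\lambda\}).$$
Such a production is valid if $x_0[B_1]x_1\cdots[B_s]x_s\subseteq[A]$. We define $G_*(D)$ and sufficiency as before. At step $t$ a production counts as refuted if its invalidity is witnessed by strings taken from $Sub(D_t)$ or from the first $t$ strings of $\Sigma^*$ in length-lexicographic order.

**Proposition 1.** *For any such scheme, the conclusions of Theorems 1 to 4 hold for the languages that have a sufficient sample.*

*Proof.* The grammars $G_0(D)$ again have polynomial size and grow with $D$. Beyond this, the proofs use only Lemmas 1 and 5, and a polynomial time test that eventually refutes each invalid production and never refutes a valid one. The test just defined has these properties. Lemma 1 holds because $I\to w$ is valid for $w\in D$.

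For Lemma 5, chart parsing gives, in shared form, a derivation tree in which no path repeats a non-terminal over the same span. Its paths have polynomial length. The yield of the root is outside $[I]$. Move downwards, always to a child whose yield is outside the set denoted by its label. When there is no such child, the production at the current node is invalid. □

## 6 Lower Bounds

One might hope that the FCP, which we have not used, would turn accuracy into exactness. We show that it does not, even when fiducial sets are present in the data. In this section the alphabet may grow with the target, and learners are randomised and have a membership oracle.

**Definition 7.** *A sample $D$ is complete if $L$ has a grammar as in Definition 1 such that every kernel string belongs to $Sub(D)$ and has a fiducial set included in $Con(D)$.*

A complete sample is $1$-sufficient. Our examples will be regular, and therefore within the class of [1].

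**Lemma 9.** *From a nondeterministic automaton $M$ over $\Gamma$ with $s$ states and no $\lambda$-moves, we can construct in polynomial time automata for languages $L_M\subseteq L'_M$, and a sample $D_M\subseteq L_M$, such that:*

1. *$L'_M\setminus L_M=\#(\Gamma^+\setminus L(M))$, where $\#$ is a new letter;*
2. *$D_M$ is complete for both languages, contains every letter, and has only strings of length at most 3;*
3. *for $m\ge3$, $L'_M$ has at most $\beta|\Gamma|^m$ sentences of length $m+1$, where $\beta=(s+3)(s+4)$.*

*Proof.* Let $q_0$ be the initial state and $\Delta$ the transition function. Add an accepting state $z$, with a loop on every letter and no other transitions. Let $Q$ be the resulting set of states, which we also use as letters, and put
$$R_q=\{u\in\Gamma^+\mid u\text{ is accepted from }q\}\cup\{uq'\mid u\in\Gamma^*,\ q'\in\Delta(q,u)\}.$$
Take new letters $c,d,y,\#,\flat$, and $\bar q$ for each $q\in Q$. Let $\Theta=\Gamma\cup\{c,d,\#,\flat\}\cup\{\bar q\mid q\in Q\}$, and take a further letter $\hat x$ for each $x\in\Theta$. Define
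$$L_M=\bigcup_{q\in Q}\bar qR_q\ \cup\ \#R_{q_0}\ \cup\ \flat R_z\ \cup\ \{\#,\flat\}\Gamma^*\{c,y\}d\ \cup\ \{\hat xx\hat x\mid x\in\Theta\}$$
and $L'_M=L_M\cup\#\Gamma^+$. Let $D_M$ be the set of strings of $L_M$ of length at most 3.

The first assertion is immediate. For the third, a sentence of length $m+1$ consists of one of $|Q|+2$ initial letters followed by a string in $\Gamma^m\cup\Gamma^{m-1}Q\cup\Gamma^{m-2}\{c,y\}d$.

For the second, $L_M$ is generated by the following productions, where $a\in\Gamma$, $q\in Q$ and $x\in\Theta$:

- $S\to\bar qN_q\mid\#N_{q_0}\mid\flat N_z\mid Wd\mid\hat xT_x$ and $T_x\to x\hat x$;
- $W\to\#Y\mid\flat Y$ and $Y\to aY\mid c\mid y$;
- $N_q\to q$, together with $N_q\to aN_{q'}$ for $q'\in\Delta(q,a)$, and $N_q\to a$ if $a$ is accepted from $q$.

For $L'_M$ add $S\to\#Z$ and $Z\to aZ\mid a\mid cd$. In the table, $u$ ranges over $\Gamma^*$. The letter $h$ is some $\bar q'$, $\#$ or $\flat$, and its state is respectively $q'$, $q_0$ or $z$. The last row concerns $L'_M$ only, and the others concern both languages.

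| $N$ | Kernel string | All its contexts | $F$ | Strings accepted by all of $F$ |
|---|---|---|---|---|
| $S$ | $\#q_0$ | $(\lambda,\lambda)$ | $(\lambda,\lambda)$ | all sentences |
| $W$ | $\#y$ | $(\lambda,d)$ | $(\lambda,d)$ | $\{\#,\flat\}\Gamma^*\{c,y\}$ |
| $Y$ | $y$ | $(\#u,d),\ (\flat u,d)$ | $(\#,d)$ | $\Gamma^*\{c,y\}$ |
| $N_q$ | $q$ | $(hu,\lambda)$, where $u$ leads from the state of $h$ to $q$ | $(\bar q,\lambda)$ | $R_q$ |
| $Z$ | $cd$ | $(\#u,\lambda),\ (\flat u,\lambda)$ | $(\#,\lambda),\ (\flat,\lambda)$ | $\Gamma^+\cup\Gamma^*\{c,y\}d$ |

In each row, the set in the last column includes $L(N)$, and each of its strings is accepted by every context in the third column. So the given string satisfies the condition of Definition 1 for all of $L(N)$, and $F$ is fiducial on it.

Every other non-terminal generates a single string, which we take as its kernel string. These strings, and the additional letters required by Definition 1, have the form $x$, $\hat x$ or $x\hat x$ with $x\in\Theta$. The context $(\hat x,\hat x)$ accepts only $x$, and so is fiducial on it. The strings $\hat x$ and $x\hat x$ occur only in $\hat xx\hat x$, and for them we take all of their contexts.

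All these strings and contexts, and all letters, occur in the sentences $\#q_0$, $\#yd$, $\bar qq$, $\#cd$, $\flat cd$ and $\hat xx\hat x$, which belong to $D_M$. □

A *characteristic sample* for a learner is a sample such that, given any sample including it, the learner outputs a grammar for $L$ with probability at least $2/3$. The first part of the next theorem adapts an argument of de la Higuera [17].

**Theorem 5.** *Consider regular targets, over arbitrary finite alphabets, with a complete sample $D$.*

1. *No polynomial time learner always has a characteristic sample of size polynomial in $\|D\|$.*
2. *No learner, given $D$ and $\varepsilon$, runs in time polynomial in $\|D\|$ and $1/\varepsilon$ and with probability at least $2/3$ outputs a hypothesis that is $(n,\varepsilon)$-accurate for all $n$.*
3. *Unless $\mathrm{NP}=\mathrm{RP}$, no learner, given $D$ and $n$, runs in time polynomial in $\|D\|$ and $n$ and with probability at least $2/3$ outputs an $(n,0)$-accurate hypothesis.*

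*Proof.* Let $\Gamma=\{a\}$, and let $\pi\ge2^m$ be the product of the first $m$ primes. An automaton $M$ with one cycle for each of these primes has size polynomial in $m$, and accepts $a^i$ exactly when $\pi$ does not divide $i$. The shortest string on which $L_M$ and $L'_M$ differ is $\#a^\pi$.

For (1), suppose that both languages have characteristic samples of size polynomial in $\|D_M\|$. For large $m$ their union is a sample of both, and on this input the learner has no time to write a query of length $\pi+1$. Its output has the same distribution for the two targets, so it cannot be right for each with probability $2/3$.

For (2), give the learner $D_M$ and $\varepsilon=1/(2\beta)$. For large $m$ its output again has the same distribution for both targets. But there are at most $\beta$ sentences of length $\pi+1$, so an accurate hypothesis must classify $\#a^\pi$ correctly.

For (3), let $\varphi$ be a conjunction of clauses in $m$ variables. Let $M$ accept the binary strings that have length different from $m$ or falsify some clause. Then $L'_M\setminus L_M$ consists of the strings $\#v$ such that $v$ satisfies $\varphi$. Run the learner on $D_M$ with $n=m+1$, answering queries according to $L_M$. This takes polynomial time.

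Suppose that $\varphi$ is satisfiable, and compare this run with the run for $L'_M$ that uses the same random choices. With probability at least $1/3$ both succeed. Their outputs then differ, so the first run has queried a string of $L'_M\setminus L_M$. Inspecting the queries thus yields a satisfying assignment with probability at least $1/3$, and satisfiability is in RP. □

An $(n,\varepsilon)$-accurate hypothesis with $\varepsilon<|\Sigma|^{-n}$ is $(n,0)$-accurate. So unless $\mathrm{NP}=\mathrm{RP}$, the dependence on $1/\varepsilon$ in Theorem 1 cannot be reduced to a polynomial in $\log(1/\varepsilon)$.

We next show that Theorem 4 could not have been obtained by a sharper analysis of the earlier algorithm. Call a learner *$\kappa$-bounded*, for an integer $\kappa\ge1$, if its queries are at most $\kappa$ times as long as the longest example received. The learner of [1] is $2$-bounded. Any learner that assembles its queries from a fixed number of pieces of examples is $\kappa$-bounded for some $\kappa$.

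**Proposition 2.** *Fix a $\kappa$-bounded learner, with any running time. For each $m\ge3\kappa$ there are a regular target and a presentation that begins with a complete sample of size polynomial in $m$, with the following property. After $2^{\Omega(m)}$ distinct examples, with probability at least $1/2$ the hypothesis is not $(m+1,\varepsilon)$-accurate, for some $\varepsilon=\Omega(m^{-2})$.*

*Proof.* Let $M$ accept the binary strings whose length is not $m$, using $m+2$ states. Present $D_M$, and then all the strings $\#v$ with $v$ binary and $1\le|v|\le m/\kappa-1$. These are sentences of both $L_M$ and $L'_M$. All queries so far have length at most $m$, so the hypothesis has the same distribution for both targets. The targets differ on $2^m$ strings of length $m+1$, and each has at most $\beta2^m$ sentences of that length. With $\varepsilon=1/(3\beta)$ no hypothesis is accurate for both, so the learner fails on one of them with probability at least $1/2$. □

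By Theorem 4, Algorithm 1 reaches this accuracy on the same presentation after polynomially many examples. Finally, the degree of our polynomial has to grow linearly with $k$.

**Proposition 3.** *For fixed $k$, a learner that is $(k+2,1/2)$-accurate with probability at least $2/3$ on every $k$-sufficient sample $D$ needs $\Omega(\|D\|^k)$ queries in the worst case.*

*Proof.* Let $|\Gamma|=g$. For $1\le j\le i\le k$ and $a\in\Gamma$, take a new letter $e_{ija}$, and let $U_{ija}$ be the set of strings in $\Gamma^i$ whose $j$th letter is $a$. For $\theta\in\Gamma^k$ put
$$B=\{\#\#\}\cup\bigcup_{i,j,a}e_{ija}U_{ija},\qquad L^\theta=B\cup\{\#\#\theta\}.$$
Let $D$ consist of $\#\#$ and the strings $e_{ija}a^i$, so that $\|D\|=\Theta(g)$.

There is a CNF grammar for $L^\theta$ whose non-terminals generate $L^\theta$, the single letters, $\#\#$, the sets $U_{ija}$ and the single nonempty suffixes of $\theta$. The last two kinds are expanded by splitting off the first letter. To apply Lemma 3, use $I$ for $L^\theta$, singleton string categories for the letters and $\#\#$, and $\{(e_{ija},\lambda)\}$ for $U_{ija}$. For a suffix $a_1\cdots a_i$ use the $i$ contexts $(e_{ija_j},\lambda)$, which jointly accept only that string. Hence $D$ is $k$-sufficient for every $L^\theta$.

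The only sentence of length $k+2$ is $\#\#\theta$, so a hypothesis is accurate for at most one $\theta$. Suppose that the learner makes at most $q$ queries, and fix its random choices. Answer its first $q$ queries according to $B$. These answers are correct for all but at most $q$ values of $\theta$, so the learner succeeds for at most $q+1$ values. Averaging over the random choices gives $q+1\ge\frac23g^k$. □

## 7 Discussion

The class $\mathcal L_1$ strictly contains the class of [1], and so contains all regular languages and the other examples given there. The enlargement of the class is not our contribution. Identification in the limit from kernels alone, from contexts alone, or from a mixture of the two is due to Clark [11] and Yoshinaka [4,5], and Theorems 2 and 3 give guarantees of that familiar kind. What is new, to our knowledge, is the accuracy guaranteed by Theorems 1 and 4 as soon as the non-terminals can be described, together with the lower bounds that delimit it. Proposition 1 gives the same guarantee for the descriptions used in [7,8]. We do not obtain it for the conjunctive grammars of [6], or for binary feature grammars that define non context free languages, since Lemma 6 does not apply to them.

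Bounds on the data for exact learning are known in narrower settings, such as substitutable languages [19], or regular languages with a sample that covers the minimal deterministic automaton [18]. Congruential languages can be learned exactly in polynomial time if equivalence queries are available [15]. Shibata and Yoshinaka [20] obtain PAC results from positive data alone, under assumptions on the distribution of the examples. We keep the membership oracle and assume no distribution.

The replacement of equivalence queries by random tests goes back to Angluin [16], where the test strings are supplied by the environment. De, Diakonikolas and Servedio [10] combine online learning with uniform sampling from the hypothesis to obtain relative error guarantees, given uniformly distributed positive examples, and Prune follows the same plan. Sampling from hypotheses is also used in [21]. In our setting the presentation supplies no random sentences, and the auxiliary grammar produces them instead.

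**Linguistics.** Theorem 1 separates two roles of the evidence available to a learner. Examples are needed only to exhibit the categories, and the way in which these combine can then be tested by experiment. Suppose that examples are drawn independently, and that each of $s$ kernel strings occurs in an example with probability at least $\mu$. Then $\lceil\mu^{-1}\ln(s/\delta)\rceil$ examples are sufficient with probability at least $1-\delta$, whatever accuracy is sought.

Several obstacles to a practical model remain. The degree of the polynomial is high, largely because of the sampler. Our measure gives equal weight to all sentences of one length, which actual usage does not. Unlike the learner of [1], ours is not claimed to be conservative, since it may delete a refuted production before it has seen that production cause an error. Lastly, the oracle is assumed to be reliable, and we do not know whether a comparable rate is possible when it is not.

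## References

1. Clark, A., Eyraud, R., Habrard, A.: A polynomial algorithm for the inference of context free languages. In: Proceedings of ICGI. (2008)
2. Clark, A., Eyraud, R., Habrard, A.: Using contextual representations to efficiently learn context-free languages. Journal of Machine Learning Research **11** (2010) 2707–2744
3. Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference. Springer (1989)
4. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: Developments in Language Theory. (2011)
5. Yoshinaka, R.: Integration of the dual approaches in the distributional learning of context-free grammars. In: Proceedings of LATA, LNCS 7183. (2012) 538–550
6. Yoshinaka, R.: Distributional learning of conjunctive grammars and contextual binary feature grammars. Journal of Computer and System Sciences **104** (2019) 359–374
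7. Kanazawa, M., Yoshinaka, R.: A hierarchy of context-free languages learnable from positive data and membership queries. In: Proceedings of ICGI, PMLR 153. (2021) 18–31
8. Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: Proceedings of ICGI, PMLR 217. (2023) 8–22
9. Meel, K.S., de Colnet, A.: #CFG and #DNNF admit FPRAS. In: Proceedings of SODA. (2026). arXiv:2406.18224
10. De, A., Diakonikolas, I., Servedio, R.A.: Inverse problems in approximate uniform generation. arXiv:1211.1722 (2012)
11. Clark, A.: Learning context free grammars with the syntactic concept lattice. In: Proceedings of ICGI. (2010)
12. Kanazawa, M., Yoshinaka, R.: The strong, weak, and very weak finite context and kernel properties. In: Proceedings of LATA. (2017)
13. Shapiro, E.Y.: Algorithmic Program Debugging. MIT Press (1983)
14. Angluin, D.: Learning k-bounded context-free grammars. Technical report, Yale University (1987)
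15. Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. In: Proceedings of ICGI. (2010)
16. Angluin, D.: Queries and concept learning. Machine Learning **2**(4) (1988) 319–342
17. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning **27**(2) (1997) 125–138
18. Angluin, D.: A note on the number of queries needed to identify regular languages. Information and Control **51** (1981) 76–87
19. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research **8** (2007) 1725–1745
20. Shibata, C., Yoshinaka, R.: Probabilistic learnability of context-free grammars with basic distributional properties from positive examples. Theoretical Computer Science **620** (2016) 46–72
21. Kalavasis, A., Li, S., Zampetakis, M.: PAC learning to sample: on computational aspects of language generation. arXiv:2611.33464 (2026)
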